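# The Optimal Time Error of Multi-agent Sweep Coverage with Random Workload and Finite Signal Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much time a multi-agent system must lose when it partitions an uncertain region while sweeping it. We consider $n$ agents crossing an $n\times l$ rectangle at speed $v$, each with sweeping rate $\sigma$. The workloads of the unit cells are bounded, bounded away from zero, independent and identically distributed, with known mean and variance $s^2>0$. The sensing range is a sufficiently large constant, information travels at speed $c$, and the partition is final when the agents reach the far side. We prove that the smallest expected error between the actual and the optimal sweep time is
$$\frac{s}{\sigma}\sqrt{\frac vc}\,\sqrt{\ln n\cdot\ln\min\{n,l\}}+o(\ln n),$$
uniformly in $l$. The lower bound covers nonlinear and randomized algorithms with unlimited memory and bandwidth. It is matched by a distributed algorithm whose partition bars never collide. The same argument gives the sharp constant for synchronous load balancing on a path.

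## 1. Introduction

Cooperative coverage asks a team of agents to share a region so that a common task is finished quickly. The usual approach gives each agent a subregion [1, 2]. When the workload is unknown, the subregions must be drawn while the region is being explored, and a decision made in one place cannot take account of what has just been found far away.

Zhai and Hong [3] studied this difficulty for sweep coverage by partitioning the region stripe by stripe, and [4] treats discrete time and general topologies. Zhai [5] replaced the stripes by moving partition bars driven by workload memory. These papers bound the error $\Delta T$ between the actual and the optimal sweep time for a particular control law and every bounded density. With a fixed width per agent, the bound of [5] for a rectangle grows at least linearly in $n$. They do not say how much of the error is unavoidable.

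Related questions arise in control and in load balancing. In one-dimensional networks, the local linear feedback laws studied in [6, 7] leave a variance of order at least $n$ per site. The constraint that information stays in a cone is used in [8] to design optimal linear controllers. On a cycle, dynamic averaging leaves a load gap of order $\sqrt n$ [9, 10]. Two-choice allocation achieves a polylogarithmic gap when the whole load vector is known [11], and the bound in [12] is $O(\log^2 n)$. These models differ from ours. We know of no earlier sharp bound on the largest load over all algorithms with finite signal speed.

In this paper we find the optimal time error for random workload in a rectangle. The contributions are as follows.

1. We prove a lower bound for every algorithm with finite signal speed. For $l\ge n$ and bounded sensing range, it gives $\Delta T\ge(1-o(1))(s/\sigma)\sqrt{v/c}\,\ln n$ with probability tending to one.
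2. We construct a nearest-neighbor algorithm that approaches this constant, for all lengths. For large $n$, its bars keep a fixed distance apart and obey any prescribed slope bound.
3. We show that, when $l/n\to\infty$, the same constant is reached in probability by agents that know only upper and lower bounds on the density.

A variance calculation cannot give the lower bound, because a nonlinear algorithm could place its fluctuations below the mean, where they cost little. Instead we bias the workload and use the fact that an agent cannot tell a global bias from one confined to its own cone. The change of measure along a tree is the spine method [13], and its moment estimate follows Kahane and Peyrière [14]. Superposing balancing flows at many scales is an idea also used in [11].

Section 2 states the problem and the algorithm. Section 3 proves the two bounds, Section 4 applies them to load balancing, and Section 5 concludes.

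## 2. Problem Formulation

Let $\Omega=[0,n]\times[0,l]$, where $l$ is a positive integer, and let $\mathcal I_n=\{1,\dots,n\}$. The agents stay on a horizontal front that rises at speed $v$. When the front reaches the top, $\Omega$ must have been divided into subregions $\Omega_1,\dots,\Omega_n$. Let $m_i=\iint_{\Omega_i}\rho$ be their workloads and $\bar m$ the average workload. As in [5], sweeping is assumed to lag behind partitioning, so the time error is
$$\Delta T=\frac1\sigma\Big(\max_i m_i-\bar m\Big).$$

**Assumption 2.1.** The density is a measurable random function with $0<\underline\rho\le\rho\le\bar\rho$. Its restrictions to the unit cells are independent and, up to translation, identically distributed. Moreover, $\mathbb E\rho(x,y)=\mu$ at every point, and the workload of a cell has variance $s^2>0$.

Put $\gamma=c/v$, $\Gamma=s/\sqrt\gamma$ and $B=\bar\rho/\underline\rho$. The cell $q$ with *column* $x_q\in\mathcal I_n$ and *age* $\tau_q\in\{1,\dots,l\}$ is $[x_q-1,x_q)\times[l-\tau_q,l-\tau_q+1)$. Write $\xi_q=\iint_q(\rho-\mu)$. For an integer $R\ge1$, the *shadow* of $q$ is
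$$I(q)=\{x\in\mathcal I_n:\ |x-x_q|\le\gamma\tau_q+R\}.$$

**Definition 2.1.** An algorithm produces a partition of $\Omega$ and a finishing column for each agent, possibly using a random seed $U$ independent of $\rho$. It is *admissible with range $R$* if, for each $x$, the set of agents finishing in column $x$ and their workloads are measurable functions of $U$ and of the density on the cells with $x\in I(q)$.

This definition expresses finite signal speed. Suppose that agents sense within distance $\epsilon$, that agents and messages move sideways at speed at most $c$, and that each agent finally knows its own workload. Take $R$ to be a sufficiently large constant times $1+\epsilon$. Every chain of measurements and messages reaching an agent that finishes in column $x$ then starts at a cell whose shadow contains $x$. Changing the other cells leaves that agent's history unchanged, so the algorithm is admissible.

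We now describe our algorithm. Agent $i$ owns the *lane* between two partition bars $x_{i-1}(y)$ and $x_i(y)$, where $x_0=0$ and $x_n=n$. It measures the workload $m_i(y)$ of its lane below height $y$ and relays messages to its neighbors at speed $c$.

Fix $\delta\in(0,1/20)$ and a slope bound $u\in(0,\gamma)$. Let $g=\lceil(\ln n)^{2/3}\rceil$. Divide the agents into consecutive groups $G_1,\dots,G_N$ of sizes $g_k\in\{g,g+1\}$. Put $n_k=g_1+\dots+g_k$ and $X_k=x_{n_k}$. We measure time in *rounds*, $t=y/g$.

**Control between groups.** Let $\zeta_k(t)$ be the integral of $\rho-\mu$ over the lanes of $G_k$ during round $t$, and let $S_k(t)=\sum_{t'\le t}\zeta_k(t')$. Define delays, periods, radii and caps by
$$a_0=\lceil4\max\{1,1/\gamma\}/\delta\rceil,\qquad p_j=\lceil\delta a_j\rceil,\qquad a_{j+1}=a_j+2p_j,$$
$$r_0=0,\qquad r_{j+1}=\lfloor(1-\delta)\gamma a_j\rfloor,\qquad b_j=2\bar\rho g\sqrt{p_j\ln n}.$$
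Then
$$(1+2\delta)a_j\le a_{j+1}\le(1+3\delta)a_j,\qquad r_{j+1}\ge(1-2\delta)\gamma a_j.\tag{1}$$
Let $j_*$ be the first index with $r_{j_*}\ge N$, so that $a_{j_*}=O(N)$. Let $\nu_{jk}\in\mathbb R^n$ be the uniform probability vector on the agents of the groups $G_{k'}$ with $|k'-k|\le r_j$.

For $j<j_*$ and $e=1,2,\dots$, group $k$ announces at time $ep_j$ the number
$$A_{jk}(e)=\text{the point of }[-b_j,b_j]\text{ nearest to }S_k(ep_j)-\sum_{e'<e}A_{jk}(e').\tag{2}$$
After a delay $a_j$, this amount of workload is moved from the distribution $\nu_{jk}$ to the wider distribution $\nu_{j+1,k}$. Precisely, let $\varphi(z)=3z^2-2z^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Set
$$P_{jk}(t)=\sum_{e\ge1}A_{jk}(e)\,\varphi\Big(\frac{t-a_j}{p_j}-e\Big),\qquad F(t)=\sum_{j<j_*}\sum_kP_{jk}(t)(\nu_{j+1,k}-\nu_{jk}),$$
$$X_k(t)=n_k+\frac1{\mu g}\sum_{i\le n_k}\dot F_i(t).\tag{3}$$

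**Control within a group.** Let $H=\lceil10g/u\rceil$ and $\Theta=6\bar\rho B^2H$. At each height $eH$, $e\ge0$, the members of a group exchange their workloads. Let $\mathrm{med}$ be the $\lceil g_k/2\rceil$-th smallest of these. Agent $i$ receives the weight
$$1\ \text{ if }m_i>\mathrm{med}+\Theta,\qquad B^2\ \text{ if }m_i<\mathrm{med}-\Theta,\qquad B\ \text{ otherwise}.\tag{4}$$
At height $(e+2)H$, the members hold fractions of $[X_{k-1},X_k]$ proportional to these weights. The fractions are equal at heights $0$ and $H$, and are linear between consecutive multiples of $H$.

**Table 1.** The algorithm for agent $i\in G_k$.

| Step | Operation, repeated until the front reaches the top |
|---|---|
| 1 | Measure the workload of the agent's lane and sweep at rate $\sigma$. |
| 2 | At times $ep_j$, form (2) and relay it over $r_{j+1}$ groups on each side. |
| 3 | Compute $X_{k-1}$ and $X_k$ from (3). |
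| 4 | Place the bars between them according to (4). |

## 3. Main Results

Assumption 2.1 holds throughout. Implicit constants may depend on the law of the density in a cell, on $\gamma$ and on the fixed parameters, but never on $n$, $l$ or $R$.

We first prove three lemmas leading to the lower bound. Consider any admissible algorithm. Put
$$\Xi=\sum_{I(q)\ne\mathcal I_n}\xi_q,\qquad \bar m_0=\bar m-\Xi/n.$$
Thus $\bar m_0$ depends only on cells whose shadow is all of $\mathcal I_n$. For an interval $J\subsetneq\mathcal I_n$, put $\bar\xi_J=|J|^{-1}\sum_{I(q)\subset J}\xi_q$. Since $|I(q)|\ge\min\{n,\gamma\tau_q\}$, this sum has at most $|J|^2/\gamma$ terms, and $\Xi$ has at most $n^2/\gamma$ terms.

**Lemma 3.1.** *For a real number $h$, define*
$$Z_x=h+\sum_{i\text{ finishing in }x}(m_i-\bar m_0-h),\qquad Y_J=\frac1{|J|}\sum_{x\in J}Z_x-\bar\xi_J .$$
*Then $\sum_xZ_x=\Xi$, and $\max_im_i\le\bar m_0+h$ implies $\max_xZ_x\le h$. Moreover, $Y_J$ depends only on $U$ and on the cells whose shadows meet both $J$ and its complement.*

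*Proof.* The first two assertions follow from the definitions. By admissibility, $Z_x$ depends only on $U$ and on the cells with $x\in I(q)$. Now
$$|J|Y_J=\sum_{x\in J}Z_x-\sum_{I(q)\subset J}\xi_q=\Big(\Xi-\sum_{I(q)\subset J}\xi_q\Big)-\sum_{x\notin J}Z_x .$$
The middle expression involves no cell whose shadow misses $J$. The last involves no cell whose shadow lies in $J$. ∎

A *tree of depth $D$* is an interval of $RK^D$ columns, with $RK^D<n$ and $RK^D\le l$, divided recursively $D$ times into $K$ equal intervals. These intervals are its *nodes*. For an internal node $J$, let $C(J)$ consist of the cells whose shadow lies in $J$ but in no child of $J$. Then
$$\frac1K\sum_{J'\text{ child of }J}Y_{J'}=Y_J+\eta_J,\qquad\eta_J=\frac1{|J|}\sum_{q\in C(J)}\xi_q.\tag{5}$$

**Lemma 3.2.** *Fix $\theta>1$ and $\kappa\in(0,1/4)$. Let $K$ be sufficiently large and put $\chi=(1-\kappa)\sqrt\theta\,\Gamma\ln K\ge1$. For every internal node $J$ there are numbers $\lambda_q$, $q\in C(J)$, with $1+\lambda_q\xi_q>0$, such that the products*
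$$\Lambda^*_J=\prod_{q\in C(J)}(1+\lambda_q\xi_q),\qquad\Lambda_{J'}=\prod_{q\in C(J),\ I(q)\cap J'\ne\emptyset}(1+\lambda_q\xi_q)$$
*satisfy, for every child $J'$,*
$$\mathbb E[\Lambda_J^*\eta_J]\ge\chi,\qquad\mathbb E\Lambda_{J'}^{1+\kappa}\le K^{\kappa\theta},\qquad\|\Lambda_J^*(1+|\eta_J|)\|_2\le C_K .$$
*The constant $C_K$ does not depend on the node.*

*Proof.* In this proof $o(1)$ refers to $K\to\infty$, uniformly in $\ell=|J'|\ge R$. Let $\beta=\sqrt\theta/((1+\kappa)s\sqrt\gamma)$. Set $\lambda_q=\beta/\tau_q$ if
$$I(q)\subset J\quad\text{and}\quad\ell\ln K\le\tau_q\le K\ell/\ln K,$$
and set $\lambda_q=0$ otherwise. The selected cells have shadows longer than $\ell$, so they belong to $C(J)$. Also $\max_q\lambda_q=o(1)$, which makes the factors positive.

For each age $\tau$ in this range, at least $K\ell-2(\gamma\tau+R)=(1-o(1))K\ell$ cells are selected. At most $\ell+2(\gamma\tau+R)=(1+o(1))2\gamma\tau$ of their shadows meet $J'$. The sum of $1/\tau$ over the range is $(1-o(1))\ln K$. Hence
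$$\mathbb E[\Lambda_J^*\eta_J]=\frac{s^2}{K\ell}\sum_q\lambda_q\ge(1-o(1))\beta s^2\ln K\ge\chi .$$
Taylor's formula gives $\ln\mathbb E(1+\lambda\xi_q)^{1+\kappa}=\frac12\kappa(1+\kappa)s^2\lambda^2(1+O(\lambda))$. Therefore
$$\ln\mathbb E\Lambda_{J'}^{1+\kappa}\le(1+o(1))\kappa(1+\kappa)\gamma s^2\beta^2\ln K\le\kappa\theta\ln K .$$
Finally, $\sum_q\lambda_q^2=O(K)$, so $\mathbb E(\Lambda_J^*)^4$ is bounded in terms of $K$. Since $\mathbb E\eta_J^4=O(1)$, the Cauchy–Schwarz inequality gives the last estimate. ∎

**Lemma 3.3.** *Take $\theta,\kappa,K,\chi$ as in Lemma 3.2, and a tree of depth $D\ge1$ with root $J_0$. Condition on $U$ and on all cells whose shadows are not contained in $J_0$, which fixes $Y_{J_0}$. If $h'-Y_{J_0}\le(1-3\kappa)\chi D$, then the event $\mathcal E=\{Y_J>h'\text{ for some node }J\}$ satisfies*
$$\Pr(\mathcal E)\ge c_K\,D^{-5/\kappa}K^{-(\theta-1)D},$$
*where $c_K\in(0,1]$ is a constant.*

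*Proof.* We may assume $Y_{J_0}\le h'$. Let $\mathcal H_k$ be generated by the cells in $C(J)$ for the nodes $J$ of generation less than $k$. Let $J$ have generation $k$. By Lemma 3.1, $Y_J$ is $\mathcal H_k$-measurable. For a child $J'$, the variable $Y_{J'}$ depends only on $\mathcal H_k$ and on the cells of $C(J)$ whose shadows meet $J'$.

*Step 1: a truncated margin.* Put $W=\chi D/\kappa$ and $w_{J_0}=h'-Y_{J_0}$. For a child $J'$ of $J$, put $w_{J'}=W$ if $w_J=W$. Otherwise let $w_{J'}$ be the point of $[0,W]$ nearest to $h'-Y_{J'}$.

If $w_J<W$, then $h'-Y_J\le w_J$. In that case (5) gives
$$\frac1K\sum_{J'}w_{J'}\le w_J-\eta_J+(W+|\eta_J|)\mathbf 1_{\mathcal E}.$$
Indeed, outside $\mathcal E$ we have $w_{J'}\le h'-Y_{J'}$, and on $\mathcal E$ we have $w_{J'}\le W$.

The factors of $\Lambda_J^*$ that are missing from $\Lambda_{J'}$ have mean one and do not affect $w_{J'}$. Consequently
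$$\mathbb E[\Lambda_{J'}w_{J'}\mid\mathcal H_k]=\mathbb E[\Lambda_J^*w_{J'}\mid\mathcal H_k].$$
Lemma 3.2 and the Cauchy–Schwarz inequality now yield
$$\frac1K\sum_{J'}\mathbb E[\Lambda_{J'}w_{J'}\mid\mathcal H_k]\le w_J-\chi\Big(1-\frac{w_J}W\Big)+C_KW\Pr(\mathcal E\mid\mathcal H_k)^{1/2}.\tag{6}$$
This also holds when $w_J=W$.

*Step 2: the margin runs out.* Set $\pi_{J_0}=1$ and $\pi_{J'}=\pi_J\Lambda_{J'}$. With sums over generation $k$, define
$$\Pi_k=K^{-k}\sum_J\pi_J,\qquad\Phi_k=K^{-k}\sum_J\mathbb E[\pi_Jw_J]\ge0 .$$
The variable $\Pi_k$ is $\mathcal H_k$-measurable with mean one. Multiply (6) by $\pi_J$, average, and use Cauchy–Schwarz again:
$$\Phi_{k+1}\le\Phi_k-\chi(1-\Phi_k/W)+C_KW\big(\mathbb E[\Pi_k\mathbf 1_{\mathcal E}]\big)^{1/2}.$$
Suppose that the last term is at most $\kappa\chi$ for every $k<D$. Since $\Phi_0\le\kappa W$, induction gives $\Phi_k\le\Phi_0-k(1-2\kappa)\chi$. Then $\Phi_D\le-\kappa\chi D<0$, which is impossible. Thus, for some $k<D$,
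$$\mathbb E[\Pi_k\mathbf 1_{\mathcal E}]\ge\frac{\kappa^4}{C_K^2D^2}.\tag{7}$$

*Step 3: removing the bias.* Let $e_k$ be the supremum of $\mathbb E\Pi_k^{1+\kappa}$ over all trees, so $e_0=1$. Splitting at the root gives
$$\Pi_k=K^{-1}\sum_{J'}\Lambda_{J'}\Pi_{k-1}^{J'}.$$
The variables $\Pi_{k-1}^{J'}$ have mean one and are independent of one another and of the $\Lambda_{J'}$. For nonnegative numbers $z_i$,
$$\Big(\sum_iz_i\Big)^{1+\kappa}\le\sum_iz_i^{1+\kappa}+\sum_iz_i\Big(\sum_{i'\ne i}z_{i'}\Big)^\kappa .$$
Apply this to the $K$ summands, and use Jensen's inequality in the second term conditionally on the $\Lambda_{J'}$. We obtain
$$e_k\le K^{\kappa(\theta-1)}e_{k-1}+\mathbb E\Big(\frac1K\sum_{J'}\Lambda_{J'}\Big)^{1+\kappa}\le K^{\kappa(\theta-1)}e_{k-1}+K^{\kappa\theta}.$$
Hence $e_k\le(k+1)K^{\kappa\theta}K^{\kappa(\theta-1)k}$. Hölder's inequality gives $\mathbb E[\Pi_k\mathbf 1_{\mathcal E}]^{1+\kappa}\le e_k\Pr(\mathcal E)^\kappa$. Together with (7), this proves the lemma. ∎

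**Theorem 3.1.** *Fix $\alpha,\delta\in(0,1)$. Let $R$ and $l$ vary with $n$ so that $n/R\to\infty$ and $l\ge R(n/R)^\alpha$. For every sequence of algorithms admissible with range $R$,*
$$\Pr\Big(\Delta T\le(1-\delta)\sqrt\alpha\,\frac\Gamma\sigma\ln\frac nR\Big)\longrightarrow0 .$$

*Proof.* Choose $\theta\in(1,1/\alpha)$ and $\kappa$ with $(1-4\kappa)\sqrt{\theta\alpha}>1-\delta^2$. Then choose $K$ by Lemma 3.2. Put
$$n_*=n/R,\qquad D=\lfloor\alpha\ln n_*/\ln K\rfloor,\qquad h=(1-\delta)\sqrt\alpha\,\Gamma\ln n_*,$$
and let $h_0=(\ln n_*)^{2/3}$ and $h'=h+2h_0$. Place $M=\lfloor n_*/K^D\rfloor$ disjoint trees of depth $D$ in $\mathcal I_n$. They cover $(1-o(1))n$ columns and have at most $2n_*$ nodes. Define $Z_x$ and $Y_J$ by Lemma 3.1 with threshold $h+h_0$.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ we have $|\Xi|/n\le h_0$ and $|\bar\xi_J|\le h_0$ for all nodes. Suppose that these bounds hold and that $\sigma\Delta T\le h$. Then every $Z_x$ is at most $h+h_0$, and so
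$$Y_J\le h'\quad\text{for every node }J.\tag{8}$$
The nonnegative numbers $h+h_0-Z_x$ have sum at most $nh'$. The average of $h'-Y_J\ge0$ over the roots is therefore at most $(1+o(1))h$. By Markov's inequality, for large $n$,
$$\text{at least }\delta M/3\text{ roots satisfy }h'-Y_J\le(1+\delta)h\le(1-3\kappa)\chi D.\tag{9}$$

It remains to show that (8) and (9) rarely hold together. Condition on $U$ and on the cells whose shadows lie in no root. This decides (9). By Lemma 3.1, the families $(Y_J)$ of different trees are now independent. If (9) holds, Lemma 3.3 bounds the conditional probability of (8) by
$$\exp\Big(-\frac{\delta M}3\,c_KD^{-5/\kappa}K^{-(\theta-1)D}\Big).$$
Since $MK^{-(\theta-1)D}\ge\frac12n_*^{1-\theta\alpha}$ and $D=O(\ln n_*)$, this tends to zero. ∎

**Remark 3.1.** Partition bars of length $\epsilon$, as in [5], correspond to $R=O(1+\epsilon)$. If $l\ge n$ and $\epsilon\le n^{1-\beta}$ for a fixed $\beta\in(0,1]$, the error is still at least $(\beta-o(1))(\Gamma/\sigma)\ln n$ with probability tending to one. The subregions need not be connected for this to hold.

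Next, we prove three lemmas on the algorithm in Table 1.

**Lemma 3.4.** *For large $n$, the following hold for every density between $\underline\rho$ and $\bar\rho$.*

1. *Each group has width $(1+o(1))g$, and its boundaries have slope $o(1)$.*
2. *Each lane has width in $[1/(2B^2),2B^2]$, and each bar satisfies $|dx_i/dy|\le u$.*
3. *Each $m_i(y)$ is within $O(g)$ of the average workload of its group.*
4. *All messages arrive in time. The algorithm is admissible with a range $R_0$ depending only on $B$ and $\gamma$.*

*Proof.* We have $|\dot P_{jk}|\le3b_j/(2p_j)$ and $|\ddot P_{jk}|\le6b_j/p_j^2$. By (1), $\sum_jb_j/p_j=O(g\sqrt{\ln n})$. An agent lies in the support of $\nu_{jk}$ for at most $\min\{2r_j+1,N\}$ values of $k$, and each support has at least $g\min\{r_j+1,N\}$ agents. Thus
$$\sum_k\nu_{jk}(i)\le2/g,\tag{10}$$
and $|\dot F_i|=O(\sqrt{\ln n})=o(g)$. The vector $F$ is constant on each group and has sum zero. For $i\in G_k$, equation (3) gives
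$$X_k-X_{k-1}=g_k\big(1+\dot F_i/(\mu g)\big)=(1+o(1))g.\tag{11}$$
The partial sum $\sum_{i\le n_k}(\nu_{j+1,k'}-\nu_{jk'})(i)$ lies in $[-1,1]$. It vanishes unless both $G_k$ and $G_{k+1}$ lie in the support of $\nu_{j+1,k'}$. Since $r_{j+1}=O(p_j)$,
$$\Big|\frac{dX_k}{dy}\Big|\le\frac1{\mu g^2}\sum_j(2r_{j+1}+1)\frac{6b_j}{p_j^2}=O\Big(\frac{\sqrt{\ln n}}g\Big)=o(1).$$
This proves the first assertion.

Each member holds a fraction between $B^{-2}/g_k$ and $B^2/g_k$ of its group's width. A bar's relative position within the group changes at rate at most $1/H$. Its slope is therefore at most $o(1)+2g/H\le u$, which proves the second assertion.

The functions $m_i(y)$ and $\mathrm{med}(y)$ are nondecreasing and $2\bar\rho B^2$-Lipschitz. So $m_i-\mathrm{med}$ changes by at most $\Theta$ over a height interval of length $3H$. The fractions at height $y$ interpolate between two weight vectors, both computed from data at most $3H$ old. The initial equal fractions count as computed at height $0$.

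Suppose that $m_i(y)>\mathrm{med}(y)+2\Theta$. Agent $i$ has weight $1$ in both vectors, whereas every agent $i'$ with $m_{i'}(y)=\mathrm{med}(y)$ has weight $B$ in both. Lane $i'$ is thus $B$ times as wide as lane $i$, and its workload grows at least as fast. At almost every $y$, the derivative of $\mathrm{med}$ equals that of some such $m_{i'}$. Hence $m_i-\mathrm{med}$ cannot rise above $2\Theta$. Comparing the weights $B^2$ and $B$ shows in the same way that it cannot fall below $-2\Theta$. This proves the third assertion.

Collecting an announcement within $G_k$ and relaying it over $r_{j+1}$ groups takes at most $(1+o(1))(r_{j+1}+2)/\gamma$ rounds. Since $(r_{j+1}+2)/\gamma\le(1-\delta/2)a_j$, it arrives before it is used. An exchange within a group takes height $(1+o(1))g/\gamma<H$. Each agent senses only its own lane, moves sideways more slowly than $c$, and knows its workload. Admissibility follows as explained after Definition 2.1. ∎

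**Lemma 3.5.** *Let $n$ be large, and condition on the density in all rounds before round $t$. For every real $\lambda$,*
$$\mathbb Ee^{\lambda\zeta_k(t)}\le e^{\lambda^2\bar\rho^2g^2/4}.\tag{12}$$
*For fixed $\vartheta>0$ and deterministic $c_k\in[0,1/g]$,*
$$\ln\mathbb E\exp\Big(\vartheta\sum_kc_k\zeta_k(t)\Big)\le(1+o(1))\frac{\vartheta^2s^2g^2}2\sum_kc_k^2.\tag{13}$$
*In both cases the conditional mean of the exponent is zero.*

*Proof.* The group boundaries in round $t$ are determined by earlier rounds. Each exponent is therefore a sum of independent centered contributions from the cells. A cell's contribution to $\zeta_k(t)$ ranges over an interval of length at most $\bar\rho$ times the area it shares with the group. These areas are at most $1$ and total at most $2g^2$, so Hoeffding's lemma gives (12).

At most $(1+o(1))g^2$ cells lie entirely in group $k$, and each contributes variance $c_k^2s^2$. The boundary $X_k$ cuts $O(g)$ cells, each contributing at most $\bar\rho^2(c_k^2+c_{k+1}^2)$. Every contribution is $O(1/g)$ in absolute value. Expanding the exponential to second order gives (13). ∎

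For $i\in G_k$, let $d_i=\min\{k,N+1-k\}$.

**Lemma 3.6.** *For $a<a_0$, let $\nu_k^a=\nu_{0k}$. For $a_j\le a<a_{j+1}$, let $\nu_k^a$ be a convex combination of $\nu_{jk}$ and $\nu_{j+1,k}$, with coefficients independent of $k$. Put $l_*=\min\{l,n\}$. Then*
$$V_i:=g^2\sum_{0\le a<\min\{l,a_{j_*}\}}\ \sum_k\nu_k^a(i)^2\le\frac{\ln l_*+\ln\max\{1,l_*/d_i\}}{2\gamma(1-8\delta)}+O(1).$$

*Proof.* Fix $r=r_j$, and let $N_k$ count the groups within distance $r$ of $G_k$. Then $g^2\sum_k\nu_{jk}(i)^2\le\sum N_k^{-2}$, where the second sum runs over the groups within distance $r$ of the group of $i$.

Suppose that $1\le r\le N/4$. The terms with $N_k=2r+1$ total at most $1/(2r)$. Other terms occur only if $d_i\le2r$, and they all come from the same side of $\Omega$. Their values $N_k$ are distinct and lie in $[r+1,2r]$, so they also total at most $1/(2r)$. If $r>N/4$, the whole sum is at most $16/N$.

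For $j\ge1$ and $a_j\le a<a_{j+1}$, (1) shows that $r_j$ and $r_{j+1}$ lie in $[(1-8\delta)\gamma a,\gamma a]$. By convexity,
$$g^2\sum_k\nu_k^a(i)^2\le\frac{1+\mathbf 1\{d_i\le2\gamma a\}}{2(1-8\delta)\gamma a}+\frac{16}N .$$
The ages below $a_1$ contribute $O(1)$. Summing over the others and using $a_{j_*}=O(N)$ proves the lemma. ∎

**Theorem 3.2.** *Fix $\delta\in(0,1/20)$, $u\in(0,\gamma)$ and $\alpha\in(0,1]$. For large $n$, the algorithm in Table 1 is admissible with range $R_0$, its bars stay at least $1/(2B^2)$ apart, and their slopes are at most $u$. Uniformly over all $l$ with $\min\{l,n\}\le n^\alpha$,*
$$\mathbb E\Delta T\le\sqrt{\frac\alpha{1-9\delta}}\;\frac\Gamma\sigma\ln n+O\big((\ln n)^{2/3}\big).$$

*Proof.* The first assertions are contained in Lemma 3.4. Put $t=\lfloor l/g\rfloor$. Let $z_i$ be the average workload in the group of $i$, minus the average over all agents, at the end of round $t$. By Lemma 3.4,
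$$\sigma\Delta T\le\max_iz_i+O(g).$$
The workload of group $k$ is $\mu$ times its area, plus $S_k(t)$. Integrating (11) gives
$$z_i=F_i(t)+\sum_kS_k(t)\big(\nu_{0k}(i)-1/n\big).\tag{14}$$

*Step 1: the caps are rarely active.* Define the backlog
$$Q_{jk}(e)=S_k(ep_j)-\sum_{e'\le e}A_{jk}(e'),$$
with $Q_{jk}(e)=0$ for $e\le0$. A positive backlog implies that the current announcement equals $b_j$. Suppose that $Q_{jk}(e)>0$, and let $e-m$ be the last earlier index with nonpositive backlog. Then
$$0<Q_{jk}(e)\le S_k(ep_j)-S_k((e-m)p_j)-mb_j .$$
For fixed $m$, (12) shows that the right side is positive with probability at most
$$\exp\Big(-\frac{m^2b_j^2}{mp_j\bar\rho^2g^2}\Big)=n^{-4m}.$$
The right side never exceeds $2\bar\rho g^2mp_j$. Negative backlogs are treated in the same way. Hence, uniformly in $e$,
$$\mathbb E|Q_{jk}(e)|=O(g^2p_jn^{-4}).\tag{15}$$

*Step 2: a linear expression.* Put $e=\lfloor(t-a_j)/p_j\rfloor$ and $f=\varphi((t-a_j)/p_j-e)$, and let $S_k$ vanish at nonpositive times. Then $P_{jk}(t)$ differs from
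$$(1-f)S_k((e-1)p_j)+fS_k(ep_j)$$
by at most $|Q_{jk}(e-1)|+|Q_{jk}(e)|$. In this expression $\zeta_k(t-a)$ has a deterministic coefficient in $[0,1]$. The coefficient is $0$ if $a<a_j$ and $1$ if $a\ge a_{j+1}$.

Substitute these expressions into (14). The sum over $j$ telescopes, and the ages $a\ge a_{j_*}$ cancel because $\nu_{j_*k}(i)=1/n$. The result is $\hat z_i-\bar z$, where
$$\hat z_i=\sum_{0\le a<\min\{t,a_{j_*}\}}\sum_k\nu_k^a(i)\,\zeta_k(t-a),\qquad\bar z=\frac1n\sum_i\hat z_i,$$
and the $\nu_k^a$ are as in Lemma 3.6. Summing (15) over $j$ and $k$ gives
$$\mathbb E\max_i|z_i-(\hat z_i-\bar z)|=O(n^{-2}).$$
Also $\mathbb E\bar z=0$.

*Step 3: the maximum.* Take $\vartheta=2\sqrt{\gamma(1-9\delta)}/(s\sqrt\alpha)$. Apply (13) round by round and then use Lemma 3.6. For large $n$,
$$\mathbb Ee^{\vartheta\hat z_i}\le e^{(1+o(1))\vartheta^2s^2V_i/2}\le C\big(l_*\max\{1,l_*/d_i\}\big)^{1/\alpha}\le Cn^2/d_i .$$
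Since $\sum_i1/d_i=O(g\ln n)$, we obtain
$$\mathbb E\sum_ie^{\vartheta\hat z_i}=O(n^2g\ln n).\tag{16}$$
Jensen's inequality gives $\mathbb E\max_i\hat z_i\le(2\ln n+O(\ln\ln n))/\vartheta$, and the theorem follows. ∎

The two theorems determine the optimal error.

**Corollary 3.1.** *Fix $R\ge R_0$. As $n\to\infty$, uniformly in $l\ge1$,*
$$\inf\mathbb E\Delta T=\frac s\sigma\sqrt{\frac vc}\,\sqrt{\ln n\cdot\ln\min\{n,l\}}+o(\ln n),$$
*where the infimum is over all algorithms admissible with range $R$. The formula also holds for the infimum over those with collision-free bars obeying any fixed positive slope bound.*

*Proof.* It suffices to consider sequences with $\ln\min\{n,l\}/\ln n\to\alpha_0\in[0,1]$. For the lower bound, use $\Delta T\ge0$ and, if $\alpha_0>0$, Theorem 3.1 with $\alpha\uparrow\alpha_0$. For the upper bound, use Theorem 3.2 with $\alpha\downarrow\alpha_0$, or with $\alpha=1$ if $\alpha_0=1$. In both cases let $\delta\downarrow0$. ∎

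The algorithm does not use $s$ or $l$. In a long region it can also do without $\mu$.

**Corollary 3.2.** *Suppose that $l/n\to\infty$, and fix $\delta'>0$. There is an admissible algorithm whose only information about the density is $\underline\rho$ and $\bar\rho$, whose bars satisfy the bounds in Theorem 3.2, and for which*
$$\Pr\big(\Delta T\le(1+\delta')(\Gamma/\sigma)\ln n\big)\to1.$$

*Proof.* Let $\hat\mu$ be the average density on $[0,n]^2$. All agents can learn it by a deterministic round $t_0=O(N)$. Set all announcements before $t_0$ to zero. Afterwards, use $\hat\mu$ in place of $\mu$ in (3) and in $S_k$, still summed from round $1$. Lemma 3.4 and identity (14) remain valid, and Lemma 3.5 still applies to the deviations measured from the true mean.

With probability $1-o(1)$, we have $|\hat\mu-\mu|\le\sqrt{\ln n}/n$. On this event, replacing $\mu$ by $\hat\mu$ changes a group's deviation over $p_j$ rounds by $o(b_j)$. By (10), it changes $\hat z_i$ and $\bar z$ by $O(\sqrt{\ln n})$.

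Consider a backlog used in Step 2. Since $t/N\to\infty$, at least nine tenths of its periods end after $t_0$. Trace a nonzero backlog back as in Step 1, using all periods if its sign has not changed since $t_0$. For some $m$, the true deviation over the last $m$ periods then exceeds $\frac45mb_j$ in absolute value. By (12), this has probability $O(n^{-2})$. Hence all $O(N\ln n)$ relevant backlogs vanish with probability $1-o(1)$.

The true $\bar z$ has bounded variance. Markov's inequality in (16), with $\alpha=1$ and $\delta$ small, completes the proof. ∎

**Remark 3.2.** Theorem 3.2 holds for every $\gamma$, so instantaneous communication gives an expected error of $o(\ln n)$. The logarithmic term is thus caused by the finite signal speed. Our error bounds concern random workload, whereas those of [3, 5] concern every bounded density.

## 4. An Example: Load Balancing on a Path

Consider $n$ processors on a path. In each of $l$ rounds, every processor receives a divisible load. These loads are independent and identically distributed in $[\underline\rho,\bar\rho]$, with variance $s^2>0$. Each processor may then send arbitrary messages, and any part of the load it holds, to its neighbors. The *excess* is the largest final load minus the average.

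**Theorem 4.1.** *Uniformly in $l\ge n$, the smallest expected excess over all protocols is $(s+o(1))\ln n$.*

*Proof.* The proof of Theorem 3.1 uses the partition only through conservation of the total load. It therefore applies with $\gamma=R=1$ and gives the lower bound.

For the upper bound, fold a cycle of $2n$ sites onto the path by identifying $x$ with $2n+1-x$. After $\tau$ steps, let a load that arrived at $j$ be spread uniformly over the arc centered at $j$ of half-length $\min\{\tau+\frac12,n\}$. Each site holds the part in its unit interval. Dilating one arc to the next moves each point by at most one site, so this is a valid protocol.

Loads of age at least $n$ are spread uniformly. For $\tau<n$, let $\nu_\tau(j,x)$ be the fraction held by processor $x$. This matrix is symmetric and stochastic, so all processors have the same mean load. With $d_x=\min\{x,n+1-x\}$,
$$\sum_j\nu_\tau(j,x)^2\le\max_j\nu_\tau(j,x)\le\frac{1+\mathbf 1\{\tau\ge d_x\}}{2\tau},\qquad\sum_{\tau<n}\sum_j\nu_\tau(j,x)^3=O(1).$$
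Let $\hat z_x$ be the centered load of age below $n$ at $x$, and let $\vartheta=2/s$. Expanding the logarithmic moment generating function with a cubic remainder gives $\mathbb Ee^{\vartheta\hat z_x}=O(n^2/d_x)$. The expected excess is therefore at most
$$\vartheta^{-1}\ln\sum_x\mathbb Ee^{\vartheta\hat z_x}\le s\ln n+O(\ln\ln n).\qquad∎$$

## 5. Conclusions

For bounded, independent and identically distributed cell workloads in a rectangle, we have found the optimal time error of distributed sweep coverage up to $o(\ln n)$. In a long region it is $(s/\sigma)\sqrt{v/c}\,\ln n$ to leading order. No admissible algorithm of bounded range improves this constant, and collision-free partition bars approach it. The results are asymptotic, and no claim is made about small teams. The second-order term, correlated workload and curved boundaries remain open.
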